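# Optimality Conditions That Detect the Exponent $p$ in an Optimal Control Problem with $L^p$ Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how local optimality in $W^{1,p}\times L^p$ depends on $p$, for a smooth control-affine problem with free endpoint, mixed constraints on some control components, and a bounded reference control. Let $q$ be the conjugate exponent. At a local solution, the multiplier annihilates all Lie brackets of the unconstrained fields of length less than $q+2$. Moreover, the second variation remains non-negative when the brackets of length less than $q/2+1$ are added as new controls. With non-negativity replaced by coercivity, these conditions characterize quadratic growth, under a rank condition, positivity of the constraint multipliers and, for $p<2$, commutativity or controllability. If these assumptions hold for all $p$, the set of exponents with quadratic growth is empty, is $(1,\infty)$, or is $[k/(k-1),\infty)$ for an integer $k\ge2$. Every such $k$ occurs. An inactive constraint can produce a threshold outside this list.

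## 1. Introduction

Let $1<p<\infty$. We look for $u\in L^p([0,1],\mathbb R^m)$ and $x\in W^{1,p}([0,1],\mathbb R^n)$ minimizing

$$J(x,u)=\int_0^1\Big[L_0(t,x)+\sum_{i=1}^m u_iL_i(t,x)\Big]dt \tag{1.1}$$

subject to

$$\dot x=f_0(t,x)+\sum_{i=1}^m u_if_i(t,x), \tag{1.2}$$

$$x(0)=c, \tag{1.3}$$

$$g_j(t,x)+bu_j\le0\quad\text{a.e., for } j\in\mathcal C. \tag{1.4}$$

The data are as follows:

- $L_i$, $f_i$, $g_j$ are of class $C^\infty$, $c\in\mathbb R^n$ and $b\neq0$;
- $\mathcal C\subset\{1,\dots,m\}$ indexes the constrained components, and its complement $\mathcal F$ indexes the *free* ones;
- $q=p/(p-1)$.

Nguyen and Le [11] derived second-order necessary conditions for such problems with a linear state equation and a nonlinear integrand. They constrain every component, but free components fit their format: write $u_i=u_i'-u_i''$ with $bu_i'\le0$ and $bu_i''\le0$. This does not affect local optimality. A distinctive feature of [11] is that optimality is understood in $W^{1,p}\times L^p$ for an arbitrary $p\in(1,\infty)$. Yet the conditions obtained have the same form for all $p$. This raises a question.

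*At which exponents does a given extremal cease to be locally optimal, and which conditions detect them?*

For $p<2$, the hypotheses of [11] force the integrand to be affine in $u$, which leads to (1.1). They also force the coefficients of $u$ to be independent of $x$. This is not needed for the differentiability of $J$, and we drop it. We also allow nonlinear dynamics.

The existing theory of singular extremals treats other topologies. Goh [10] found the condition on brackets of length two. Dmitruk obtained matching necessary and sufficient conditions for a weak minimum [8]; see also [2]. He did the same for a Pontryagin minimum [9], where the variations are uniformly bounded and small in integral, and where the third variation contributes. Neither notion covers an $L^p$ neighbourhood.

At the other extreme, the brackets of every length are annihilated along strong or impulsive minimizers, as shown by Chittaro and Stefani [7] and by Aronna, Motta and Rampazzo [3]. For the minimum-time problem, [7] also gives sufficient conditions, in which the second variation admits an initial displacement along the whole Lie algebra of the controlled fields.

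Dependence on $p$ is known in controllability. Agrachev and Lee [1] generate brackets of length $k>3$ by controls small in $L^p$ when $p<(k-2)/(k-3)$, that is, when $k<q+2$. See also [6], and [4] for obstructions obtained from interpolation inequalities. Condition (b) of Theorem 2.1 below is the optimality counterpart of the construction in [1], and its scaling is theirs.

Our contributions are a second family of necessary conditions, with the different threshold $q/2+1$, and a proof that, under assumptions (A1)–(A3) below, the two families give an exact characterization of quadratic growth in $L^p$. The second family is not a consequence of the first, even for a linear state equation with a coercive second variation. We know of no earlier characterization of this kind.

Section 2 states the results. Section 3 collects tools on brackets and iterated integrals. Section 4 removes the drift and constructs the functions on which sufficiency rests. The theorems are proved in Section 5, and Section 6 contains examples.

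## 2. Statement of the main results

Fix an admissible pair $(\bar x,\bar u)$ with $\bar u\in L^\infty$. A bar denotes evaluation along this pair, and $\nabla$ denotes differentiation in the state variable. Put

$$\Gamma(x)=|x(1)|^2+\int_0^1|x(t)|^2dt .$$

The pair is *$p$-locally optimal* if $J(x,u)\ge J(\bar x,\bar u)$ for all admissible pairs with $\|u-\bar u\|_p$ small. By Gronwall's inequality, this is local optimality in $W^{1,p}\times L^p$. The pair has *$p$-quadratic growth* if, for some $\kappa>0$ and all such pairs,

$$J(x,u)\ge J(\bar x,\bar u)+\kappa\,\Gamma(x-\bar x).$$

Both properties persist when $p$ increases.

Regard $F_i=(f_i,L_i)$ as a vector field on $\mathbb R^n\times\mathbb R$ that does not depend on the last coordinate. Let $\mathcal I_k$ be the set of words of length $1,\dots,k$ in the alphabet $\mathcal F$. For a word $I=(i_1,\dots,i_\ell)$ put

$$F_I=(f_I,L_I)=[F_{i_1},[\dots,[F_{i_{\ell-1}},F_{i_\ell}]\dots]],$$

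where brackets are taken at fixed $t$. For any index or word $\alpha$, let $H_\alpha=L_\alpha+\lambda(t)^Tf_\alpha$, and let

$$\mathcal H=H_0+\sum_{i=1}^m u_iH_i+\sum_{j\in\mathcal C}\mu_j(t)(g_j+bu_j).$$

The multipliers $\lambda$ and $\mu$ are the unique Lipschitz solution of the linear system

$$-\dot\lambda^T=\nabla\bar{\mathcal H},\qquad \lambda(1)=0,\qquad b\mu_j=-\bar H_j\quad(j\in\mathcal C). \tag{2.1}$$

The exponent enters only through two integers:

$$N=\text{the largest integer}<q+2,\qquad s=\lfloor N/2\rfloor=\text{the largest integer}<q/2+1 .$$

Thus $N\ge3$, and $s=1$ exactly when $p\ge2$.

Let $\alpha$ range over $\mathcal I_s\cup\mathcal C$. We denote by $\Theta_s$ the cone of pairs $(x,u)$, with $u=(u_\alpha)\in L^1$, such that:

(C1) $\dot x=\big(\nabla\bar f_0+\sum_{i=1}^m\bar u_i\nabla\bar f_i\big)x+\sum_\alpha u_\alpha\bar f_\alpha$ and $x(0)=0$;

(C2) for $j\in\mathcal C$, we have $\nabla\bar g_j\,x+bu_j\le0$ a.e. where $\bar g_j+b\bar u_j=0$, with equality a.e. where $\mu_j>0$.

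On this cone define

$$Q(x,u)=\int_0^1\Big[\tfrac12\nabla^2\bar{\mathcal H}(x,x)+\sum_\alpha u_\alpha\nabla\bar H_\alpha\,x\Big]dt .$$

For $s=1$ these are the usual critical cone and second variation, as in [11, Theorem 2.3].

**Theorem 2.1.** *If $(\bar x,\bar u)$ is $p$-locally optimal, then:*

(a) *$\mu_j\ge0$ and $\mu_j(\bar g_j+b\bar u_j)=0$ a.e., for $j\in\mathcal C$;*

(b) *$\bar H_I(t)=0$ for all $t\in[0,1]$ and all $I\in\mathcal I_N$;*

(c) *$Q\ge0$ on $\Theta_s$.*

*If the pair has $p$-quadratic growth, then also:*

(c′) *there is $\kappa>0$ such that $Q(x,u)\ge\kappa\Gamma(x)$ on $\Theta_s$.*

For the converse we use three assumptions.

(A1) The vectors $\bar f_i(t)$, $i\in\mathcal F$, are linearly independent for every $t$. For each $k\le s$, the dimension of $\operatorname{span}\{\bar f_I(t):I\in\mathcal I_k\}$ does not depend on $t$.

(A2) $\mu_j(t)>0$ for all $t\in[0,1]$ and $j\in\mathcal C$. This is void if $\mathcal C=\emptyset$.

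(A3) At least one of the following holds:

- $s=1$;
- the fields $f_i(t,\cdot)$, $i\in\mathcal F$, commute for every $t$;
- $\{x(t):(x,u)\in\Theta_s\}=\mathbb R^n$ for every $t\in(0,1)$.

**Theorem 2.2.** *Under (A1)–(A3), the pair $(\bar x,\bar u)$ has $p$-quadratic growth if and only if (a), (b) and (c′) hold.*

**Corollary 2.3.** *If (A1)–(A3) hold for every $p$, then the set of $p\in(1,\infty)$ for which the pair has $p$-quadratic growth is one of*

$$\emptyset,\qquad(1,\infty),\qquad\Big[\frac k{k-1},\infty\Big)\quad\text{with an integer }k\ge2 .$$

*If only (A2) and the linear independence in (A1) are assumed, then quadratic growth for one finite $p$ implies quadratic growth for $p=2$.*

For the state equation of [11] the threshold is explicit. Let $\dot x=A(t)x+B(t)u$, and let $\partial_i$ be the derivative along the $i$-th column of $B(t)$. For a word of length $\ell\ge2$ we have $f_I=0$ and

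$$L_I=\partial_{i_1}\cdots\partial_{i_{\ell-2}}\big(\partial_{i_{\ell-1}}L_{i_\ell}-\partial_{i_\ell}L_{i_{\ell-1}}\big).$$

Let $\ell_1$ be the least length $\ge2$ of a word with $\bar L_I\not\equiv0$. Let $\ell_2$ be the least length $\ge2$ of a word with $\nabla\bar L_I\,x\not\equiv0$ for some $(x,u)\in\Theta_1$. Either number may be infinite.

**Corollary 2.4.** *Let the state equation be linear, with the free columns of $B(t)$ linearly independent for every $t$. Assume (A2), (a), $\bar H_i\equiv0$ for $i\in\mathcal F$, and $Q\ge\kappa\Gamma$ on $\Theta_1$ for some $\kappa>0$. Then $(\bar x,\bar u)$ is $p$-locally optimal if and only if*

$$q\le\min\{\ell_1-2,\;2\ell_2-2\},$$

*and in that case it has $p$-quadratic growth.*

## 3. Basic definitions and preliminaries

Write $Z=(z,z_0)\in\mathbb R^n\times\mathbb R$. A function $\phi(t,Z)$, defined for $t\in[0,1]$ and $Z$ near $0$, is called *regular* if it is smooth in $Z$ and it and all its $Z$-derivatives are Lipschitz in $(t,Z)$. Regularity is preserved by composition, by flows at fixed $t$, and by local inversion. For a.e. $t$, the derivative $\partial_t\phi(t,\cdot)$ exists, commutes with $Z$-derivatives, and has $Z$-derivatives bounded uniformly in $t$. The chain rule holds along absolutely continuous curves.

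Let $X_i=(\varphi_i,h_i)$ be regular vector fields that do not depend on $z_0$. We consider

$$\dot Z=\sum_{i=1}^m v_iX_i(t,z),\qquad Z(0)=0, \tag{3.1}$$

with $\|v\|_1$ small. Constants $C$ and $O(\cdot)$ terms do not depend on $v$.

In the free associative algebra generated by $\mathcal F$, let $\mathfrak U_k$ be the span of the products of $1,\dots,k$ letters. Let $\mathfrak L_k\subset\mathfrak U_k$ be the span of the Lie brackets of length at most $k$; the brackets indexed by $\mathcal I_k$ span it. Substituting $X_i(t,\cdot)$ for the letter $i$ turns $\omega\in\mathfrak U_k$ into a differential operator $X_\omega$. For $a\in\mathfrak L_k$ this is a vector field $X_a=(\varphi_a,h_a)$. For a word $W=(i_1,\dots,i_k)$ we write $X_W$ for the bracket and $X^W=X_{i_1}\cdots X_{i_k}$ for the product.

The first lemma is the classical commutator construction. It follows from iterated group commutators and the Campbell–Hausdorff formula; compare [1, Lemma 3.3].

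**Lemma 3.1.** *For each word $I$ of length $\ell$ and each $\sigma=\pm1$, there are a piecewise constant $\nu:[0,1]\to\mathbb R^{\mathcal F}$ and elements $a_k\in\mathfrak L_k$, $\ell<k\le2\ell$, with the following property. For fixed $t_0$, the time-one map of $\dot Z=r\sum_{i\in\mathcal F}\nu_iX_i(t_0,z)$ equals $\exp(\Xi_r)+O(r^{2\ell+1})$ uniformly near $0$, where*

$$\Xi_r=\sigma r^\ell X_I(t_0,\cdot)+\sum_{k=\ell+1}^{2\ell}r^kX_{a_k}(t_0,\cdot).$$

Next put

$$y_i(t)=\int_0^tv_i\quad(i\in\mathcal F),\qquad\rho=\Big(\int_0^1|y||\dot y|\,dt\Big)^{1/2},\qquad\mathcal D=\partial_t+\sum_{j\in\mathcal C}v_jX_j .$$

Define iterated integrals by $Y_\emptyset=1$ and $Y_{iW}(\tau,t)=\int_\tau^t\dot y_i(\tau')Y_W(\tau',t)\,d\tau'$. The next lemma is a Chen–Fliess expansion whose remainder is measured by $\rho$.

**Lemma 3.2.** *We have $|Y_W|\le C\rho^{|W|}$. Let $k\ge1$, and let $\phi$ be regular with $X^W\phi(\cdot,0)\equiv0$ for $0\le|W|\le k$. Then*

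$$\phi(t,Z(t))=\sum_{0\le|W|\le k}\int_0^tY_W(\tau,t)\,(\mathcal DX^W\phi)(\tau,Z(\tau))\,d\tau+O(\rho^{k+1}).$$

*Proof.* Since $\|y\|_\infty^2\le2\rho^2$, the first bound holds for $|W|\le1$. It follows in general by induction from

$$Y_{ijW}(\tau,t)=-y_i(\tau)Y_{jW}(\tau,t)+\int_\tau^ty_i\dot y_jY_W\,d\tau'.$$

The function $\tau\mapsto\sum_{|W|\le k}Y_W(\tau,t)(X^W\phi)(\tau,Z(\tau))$ vanishes at $\tau=0$ and equals $\phi(t,Z(t))$ at $\tau=t$. Its derivative telescopes to the stated integrand, plus terms $\dot y_iY_W\psi$ with $|W|=k$ and $\psi=(X_iX^W\phi)(\tau,Z(\tau))$. Here $\psi$ and $\|\dot\psi\|_1$ are bounded. Writing $W=jW'$ and integrating by parts, we get

$$\int_0^t\dot y_iY_W\psi=\int_0^ty_i\dot y_jY_{W'}\psi-\int_0^ty_iY_W\dot\psi=O(\rho^{k+1}).\qquad\square$$

## 4. The optimal control problem as a driftless system

Introduce the slacks $w_j=-(g_j+bu_j)$. Put $v_j=w_j-\bar w_j$ for $j\in\mathcal C$ and $v_i=u_i-\bar u_i$ for $i\in\mathcal F$. If $x_0$ is the running cost, then $(x,x_0)$ moves with velocity

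$$F^*+\sum_{i\in\mathcal F}v_iF_i-\frac1b\sum_{j\in\mathcal C}v_jF_j,\qquad F^*=F_0+\sum_{i\in\mathcal F}\bar u_iF_i-\frac1b\sum_{j\in\mathcal C}(g_j+\bar w_j)F_j .$$

Let $T_t(x,x_0)=(\chi_t(x),\,x_0+\Lambda(t,x))$ be the flow of $F^*$ from time $t$ to time $1$. Set

$$Z=T_t(x,x_0)-\big(\bar x(1),J(\bar x,\bar u)\big).$$

Then $Z$ solves (3.1), where the regular fields $X_i$ and $X_j$ are the push-forwards of $F_i$ and $-F_j/b$. Moreover,

$$J(x,u)-J(\bar x,\bar u)=z_0(1),$$

and (1.4) becomes $\bar w_j+v_j\ge0$. Near the reference pair, $|z(t)|$ is comparable to $|x(t)-\bar x(t)|$, and $\|v\|_p$ is comparable to $\|u-\bar u\|_p$. Let $M(t)=\nabla\chi_t(\bar x(t))$.

**Lemma 4.1.** *For every word $I$ and every $j\in\mathcal C$,*

$$\varphi_I(t,0)=M(t)\bar f_I(t),\qquad h_I(t,0)=\bar H_I(t),\qquad h_j(t,0)=\mu_j(t).$$

*Assume (a) and (b). Then $\Theta_s$ corresponds bijectively to the set of $(v_\alpha)\in L^1$ such that $\mu_jv_j=0$ a.e., and $v_j\ge0$ a.e. where $\bar w_j=0$. The curve $\zeta=Mx$ satisfies*

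$$\zeta(t)=\int_0^t\sum_\alpha v_\alpha\varphi_\alpha(\tau,0)\,d\tau,\qquad Q=\int_0^1\sum_\alpha v_\alpha\nabla h_\alpha(t,0)\zeta\,dt. \tag{4.1}$$

*Proof.* Differentiating the transport equation for $\Lambda$ shows that $\nabla\Lambda(t,\bar x(t))^T$ solves (2.1), so it equals $\lambda$. Push-forwards preserve brackets, which gives the first three formulas.

The bijection is $v_I=u_I$ and $v_j=-(\nabla\bar g_jx+bu_j)$. Enlarge the problem by the controls $u_I$ with fields $F_I$, and apply the control $\varepsilon v$. The resulting pair satisfies $x^\varepsilon=\bar x+\varepsilon x+O(\varepsilon^2)$ uniformly, and $u^\varepsilon=\bar u+\varepsilon u+O(\varepsilon^2)$ in $L^1$. This gives the formula for $\zeta$.

Since $v_\alpha h_\alpha(t,0)=0$ for all $\alpha$, the increment of the cost is $\varepsilon^2$ times the second integral in (4.1), up to $O(\varepsilon^3)$. On the other hand, (2.1) and $\mu_jv_j=0$ show that this increment equals

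$$\int_0^1\big[\mathcal H(t,x^\varepsilon,u^\varepsilon)-\bar{\mathcal H}-\nabla\bar{\mathcal H}\,(x^\varepsilon-\bar x)\big]dt ,$$

where $\mathcal H$ now includes the terms $u_IH_I$. The $u$-derivatives of $\mathcal H$ vanish along the reference pair, so the last integral is $\varepsilon^2Q+O(\varepsilon^3)$. $\square$

Fix $0<\beta<q$ and $t_0\in[0,1)$, and take $\nu$ from Lemma 3.1. A *pulse* is the control whose free components are

$$v(t)=r^{1-\beta}\nu\big((t-t_0)/r^\beta\big)\quad\text{on }[t_0,t_0+r^\beta],$$

and whose constrained components vanish there. Its $L^p$ norm is $O(r^{1-\beta/q})$, which tends to $0$ with $r$.

**Lemma 4.2.** *Suppose $h_i(\cdot,0)\equiv0$ for $i\in\mathcal F$, and $z(t_0)=O(r)$. Then the pulse sends $Z(t_0)$ to $\exp(\Xi_r)Z(t_0)$, with an error $O(r^{1+\beta}+r^{2\ell+1})$ in $z$ and an error $O(r^{2+\beta}+r^{2\ell+1})$ in $z_0$.*

*Proof.* Let $\hat Z$ be the solution with the fields frozen at $t_0$. Then $z,\hat z=O(r)$, and Gronwall's inequality gives $z-\hat z=O(r^{1+\beta})$. Since $h_i(\cdot,0)\equiv0$,

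$$|h_i(t,z)-h_i(t_0,\hat z)|\le C(r^\beta|z|+|z-\hat z|)=O(r^{1+\beta}).$$

Multiply by $|v|$, integrate, and apply Lemma 3.1. $\square$

In the rest of this section we assume (A1)–(A3) and (a)–(c). Then $\bar w=0$, so admissible controls have $v_j=w_j\ge0$. Put

$$\Delta=\Gamma(z)+\|w\|_1 .$$

**Lemma 4.3.** *Let $q=N-1$, and let $\varepsilon=\|v\|_p$ be small. Then*

$$\rho,\ \|z\|_\infty,\ \Delta\le C\varepsilon,\qquad\rho^{N+1}\le C\varepsilon^2\Delta,\qquad\rho^{s+1}\le C\varepsilon\Delta^{1/2}.$$

*Proof.* The first three bounds are immediate. Put $R^2=\int_0^1|z||v|$. Then $\|z\|_\infty^2\le2\int|z||\dot z|\le CR^2$. Since $q\ge2$, Hölder's inequality gives

$$R^2\le\varepsilon\|z\|_q\le C\varepsilon\Delta^{1/q}R^{1-2/q}.$$

Hence $R^{N+1}=R^{q+2}\le C\varepsilon^2\Delta$.

By (A1), the matrix $(\varphi_i(t,0))_{i\in\mathcal F}$ has a Lipschitz left inverse $K(t)$. Thus $\dot y=K\dot z+O(|z||v|+|w|)$, and integration by parts yields

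$$|y(t)|\le C(|z(t)|+\Delta^{1/2}+R^2).$$

Therefore $\rho^2\le C(R^2+\varepsilon\Delta^{1/2})$. The last two bounds follow because $4\le N+1\le2(s+1)$. $\square$

Let $D_k(t)=\{\varphi_a(t,0):a\in\mathfrak L_k\}$, and let $\Pi(t)$ be the orthogonal projection onto $D_s(t)^\perp$. By (A1), $\Pi$ is Lipschitz. By (A2), the curves $\zeta$ in (4.1) are exactly the absolutely continuous curves with $\zeta(0)=0$ and $\Pi\dot\zeta=0$. We call them *critical curves*.

If $s\ge2$, let $V(t)$ be the space of values at time $t$ of critical curves. If $s=1$, let $V(t)=\mathbb R^n$. In both cases $V(t)$ is nondecreasing in $t$, since a critical curve can be stopped.

The next lemma is the main step. Its proof borrows the use of ordered monomials from the theory of privileged coordinates [5].

**Lemma 4.4.** *There are regular functions $\Phi=z_0+S(t,z)$ and $\Psi(t,z)\in\mathbb R^n$ such that, for $0<t<1$:*

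(i) *$S(t,0)=0$, $\nabla S(t,0)=0$, $\Psi(t,0)=0$ and $\nabla\Psi(t,0)=\Pi(t)$;*

(ii) *$X_\omega\Psi(t,0)=0$ for $\omega\in\mathfrak U_s$, and, if the free fields $f_i$ commute, $X_i\Psi\equiv0$ for $i\in\mathcal F$;*

(iii) *$X_\omega\Phi(t,0)=0$ for $\omega\in\mathfrak U_N$;*

(iv) *$\nabla(X_\omega\Phi)(t,0)$ vanishes on $V(t)$ for $\omega\in\mathfrak U_s$.*

*Proof.* **Step 1: null elements.** Call $a\in\mathfrak L_s$ *null at $t$* if $\varphi_a(t,0)=0$. We claim that

$$\nabla h_a(t,0)\ \text{vanishes on }V(t)\quad\text{whenever $a$ is null at }t. \tag{4.2}$$

For $s=1$ the only null element is $0$. For $s\ge2$, use (A1) to extend $a$ to a Lipschitz family $a(\tau)$ that is null at each $\tau$. Given a critical direction and $\psi\in L^\infty$, add to it the control representing $\psi(\tau)a(\tau)$. This leaves $\zeta$ unchanged and adds $\int\psi\,\nabla h_{a(\tau)}(\tau,0)\zeta\,d\tau$ to $Q$. By (c), this integral vanishes for all $\psi$. Continuity gives (4.2).

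**Step 2: coordinates.** By (A1), we can choose Lipschitz curves $e_1(t),\dots,e_d(t)$ in $\mathfrak L_s$ with the following property. For each $k\le s$, the first $\dim D_k$ of them lie in $\mathfrak L_k$ and are mapped by $a\mapsto\varphi_a(t,0)$ to a basis of $D_k(t)$. At fixed $t$ consider the map

$$(\theta,\eta,\eta_0)\mapsto\exp(\theta_dX_{e_d})\circ\cdots\circ\exp(\theta_1X_{e_1})(\eta,\eta_0),\qquad\eta\in D_s(t)^\perp .$$

By (b), its differential at $0$ is

$$(\theta,\eta,\eta_0)\mapsto\Big(\sum_k\theta_k\varphi_{e_k}(t,0)+\eta,\ \eta_0\Big).$$

So the map is a local diffeomorphism. Let $\Psi$ and $\Phi$ be the components $\eta$ and $\eta_0$ of its inverse. The fields do not depend on $z_0$, so these functions have the stated form, and (i) holds.

For a nonzero multi-index $\gamma$, put $e^\gamma=e_1^{\gamma_1}\cdots e_d^{\gamma_d}$. Differentiation in $\theta$ at $\theta=0$ gives

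$$X_{e^\gamma}\Phi=0,\qquad X_{e^\gamma}\Psi=0\qquad\text{on }D_s(t)^\perp\times\mathbb R\text{ near }0. \tag{4.3}$$

If the free fields commute, then all $e_k$ lie in $\mathfrak L_1$ and the fields $\varphi_{e_k}$ commute. Their flows then change only $\theta$ in the coordinates $(\theta,\eta)$, so $X_i\Psi\equiv0$.

**Step 3: ordered monomials.** Fix $t\in(0,1)$. Complete $e_1,\dots,e_d$ to a basis of $\mathfrak L_N$ that contains a basis of each $\mathfrak L_k$. We can do so using null elements and elements outside $\mathfrak L_s$; we call the latter *long*. The *weight* of a basis element is the least $k$ for which it lies in $\mathfrak L_k$. Order the basis so that it ends with $e_1,\dots,e_d$.

The relations $aa'=a'a+[a,a']$ allow any product to be reordered without increasing its total weight. Hence, for $k\le N$, the space $\mathfrak U_k$ is spanned by monomials of total weight at most $k$ of three types:

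1. $e^\gamma$;
2. $a$, with $a$ null or long;
3. $a\omega$, with $a$ null or long and $\omega\in\mathfrak U_{k-\operatorname{weight}(a)}$.

If $a$ is null, then $X_a(t,0)=0$ by (b). Long elements do not occur for $k\le s$. Together with (4.3), this proves (ii).

For $\omega\in\mathfrak U_N$, the function $X_\omega\Phi$ does not depend on $z_0$. Thus

$$X_a\Phi=h_a+\nabla S\,\varphi_a,\qquad X_{a\omega}\Phi=\nabla(X_\omega\Phi)\,\varphi_a. \tag{4.4}$$

If the free fields commute, then $\varphi_a\equiv0$ for every null or long basis element $a$, so monomials of type 3 annihilate $\Phi$. Otherwise $V(t)=\mathbb R^n$ by (A3). We may therefore assume $V(t)=\mathbb R^n$ whenever we treat type 3.

**Step 4: induction.** Let $(E_k)$ be the statement that $X_\omega\Phi(t,0)=0$ for $\omega\in\mathfrak U_k$. Let $(G_k)$ be the statement that $\nabla(X_\omega\Phi)(t,0)$ vanishes on $V(t)$ for $\omega\in\mathfrak U_k$. The statement $(G_0)$ is void.

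*For $1\le k\le s+1$, $(G_{k-1})$ implies $(E_{\min\{k+s,N\}})$.*

- Type 1 is covered by (4.3).
- Type 2 is covered by (4.4), (i) and (b).
- In type 3, if $a$ is null, then $\varphi_a(t,0)=0$. If $a$ is long, its weight is at least $s+1$, so $\omega\in\mathfrak U_{k-1}$ and $(G_{k-1})$ applies.

*For $1\le k\le s$, $(G_{k-1})$ and $(E_{k+s})$ imply $(G_k)$.* Here $k+s\le N$, and no long element occurs in $\mathfrak U_k$.

- In type 1, the gradient vanishes on $D_s(t)^\perp$ by (4.3). It also vanishes on $D_s(t)$, because for $a\in\mathfrak L_s$ we have $\nabla(X_{e^\gamma}\Phi)(t,0)\varphi_a(t,0)=X_{ae^\gamma}\Phi(t,0)=0$ by $(E_{k+s})$.
- In type 2, both $\nabla S$ and $\varphi_a$ vanish at $0$. So the gradient is $\nabla h_a(t,0)$, and (4.2) applies.
- In type 3, both factors in (4.4) vanish at $0$.

Alternating the two implications gives $(G_s)$, which is (iv). Since $N\le2s+1$, one more use of the first implication gives $(E_N)$, which is (iii). $\square$

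## 5. Proof of the main results

*Proof of Theorem 2.1.* For bounded $v$, the control $\varepsilon v$ gives

$$z_0(1)=\varepsilon\int_0^1\sum_iv_ih_i(t,0)\,dt+O(\varepsilon^2).$$

Vary one component at a time. We may take $v_i$ arbitrary for $i\in\mathcal F$, and $v_j\ge0$ or $v_j=-\bar w_j$ for $j\in\mathcal C$. This proves (a), and (b) for words of length one.

Let $I$ have length $\ell$ with $2\le\ell\le N$, and choose $\beta\in(\ell-2,q)$. By Lemma 4.2, a single pulse at $t_0$ gives

$$z_0(1)=\sigma r^\ell h_I(t_0,0)+o(r^\ell).$$

Both signs $\sigma$ are available, so $h_I(t_0,0)=0$. By continuity, this proves (b).

We prove (c) and (c′) together. Assume $z_0(1)\ge\kappa\Gamma(z)$ for admissible $v$ small in $L^p$, where $\kappa\ge0$. We show that $Q\ge\kappa\Gamma(\zeta)$.

Fix $\beta\in(2s-2,q)$. Take $I\in\mathcal I_s$ of length $\ell$ and a real $\theta\ne0$. Consider the pulse with $\sigma r^\ell=\varepsilon\theta$, started from $z(t_0)=O(\varepsilon)$. The errors in Lemma 4.2 are $o(\varepsilon)$ in $z$ and $o(\varepsilon^2)$ in $z_0$. We have $\Xi_r=\varepsilon\theta X_I+o(\varepsilon)$ in $C^2$. Since $2\ell\le N$, condition (b) shows that the last component of $\Xi_r$ vanishes at $z=0$. Hence the pulse produces the increments

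$$\begin{aligned}\delta z&=\varepsilon\theta\varphi_I(t_0,0)+o(\varepsilon),\\ \delta z_0&=\varepsilon\theta\,\nabla h_I(t_0,0)\Big(z(t_0)+\tfrac12\varepsilon\theta\varphi_I(t_0,0)\Big)+o(\varepsilon^2).\end{aligned} \tag{5.1}$$

Take first a critical $v$ such that the $v_I$ are continuous, the $v_j$ are bounded, and $\bar w_j+\varepsilon v_j\ge0$ for small $\varepsilon$. Replace each measure $v_I\,dt$ by a Riemann sum. This gives finitely many atoms, with weights $\theta_k$ and words $I_k$, which we place at distinct times $t_k\in(0,1)$. Apply the corresponding pulses. Between pulses, use the constrained components $\varepsilon v_j$ and zero free components. The resulting control is admissible and tends to $0$ in $L^p$.

Recall that $v_jh_j(t,0)=0$. By (5.1), $z(t)/\varepsilon$ converges for $t\ne t_k$ to

$$\tilde\zeta(t)=\sum_{t_k<t}\theta_k\varphi_{I_k}(t_k,0)+\int_0^t\sum_{j\in\mathcal C}v_j\varphi_j(\tau,0)\,d\tau ,$$

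and $z_0(1)/\varepsilon^2$ converges to

$$\tilde Q=\sum_k\theta_k\nabla h_{I_k}(t_k,0)\frac{\tilde\zeta(t_k-)+\tilde\zeta(t_k+)}2+\int_0^1\sum_{j\in\mathcal C}v_j\nabla h_j(t,0)\tilde\zeta\,dt .$$

Fatou's lemma gives $\tilde Q\ge\kappa\Gamma(\tilde\zeta)$. As the mesh tends to $0$, we have $\tilde\zeta\to\zeta$ uniformly and $\tilde Q\to Q$. So $Q\ge\kappa\Gamma(\zeta)$.

Every critical $v$ is an $L^1$ limit of directions of the above kind. For the constrained components, multiply $v_j$ by the indicator of $\{|v_j|\le k,\ \bar w_j+v_j/k\ge0\}$ and let $k\to\infty$, as in [11, Lemma 5.6]. Both sides of the inequality are continuous on $L^1$. Finally, $\Gamma(\zeta)$ is comparable to $\Gamma(x)$. $\square$

*Proof of Theorem 2.2.* Necessity is part of Theorem 2.1. For sufficiency, note that $q\le N-1$, and that replacing $q$ by $N-1$ leaves $N$ and $s$ unchanged and does not increase $p$. So we may assume $q=N-1$. Let $v$ be admissible with $\varepsilon=\|v\|_p$ small. We use Lemma 4.3 throughout.

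**Step 1: approximation by a critical curve.** Put

$$E(t)=\Pi(t)z(t)-\int_0^t\dot\Pi z\,d\tau .$$

Apply Lemma 3.2 to $\Psi$ with $k=s$. We have $\mathcal D\Psi=\dot\Pi z+O(|z|^2+|w|)$, and $\mathcal DX^W\Psi=O(|z|+|w|)$ for $1\le|W|\le s$. Therefore

$$|E(t)|\le C\big(|z(t)|^2+\Delta+\rho\Delta^{1/2}+\rho^{s+1}\big)\le C\big(|z(t)|^2+\varepsilon^{1/2}\Delta^{1/2}\big).$$

If the free fields commute, then $\frac d{dt}\Psi(t,z(t))=\mathcal D\Psi$, and we get the better bound $|E(t)|\le C(|z(t)|^2+\Delta)$.

Write $\Pi'=\mathrm{Id}-\Pi$. Define $\eta$ and $\zeta$ by the linear equations

$$\zeta=\Pi'z+\eta,\qquad\dot\eta=\dot\Pi\zeta,\qquad\eta(0)=0 .$$

The identity $\Pi'\dot\Pi=\dot\Pi\Pi$ gives $\frac d{dt}(\Pi'\eta)=-\dot\Pi\,\Pi'\eta$, so $\Pi'\eta=0$. It follows that $\Pi\zeta=\eta$ and $\Pi\dot\zeta=0$. Thus $\zeta$ is a critical curve. Also,

$$z-\zeta=E+\int_0^{(\cdot)}\dot\Pi(z-\zeta)\,d\tau ,$$

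so Gronwall's inequality gives $|z(t)-\zeta(t)|\le|E(t)|+C\|E\|_1$. Consequently,

$$\Gamma(z-\zeta)\le C\varepsilon\Delta,\qquad\int_0^1\operatorname{dist}(z(t),V(t))\,dt\le C\Delta. \tag{5.2}$$

The second estimate follows from the better bound in the commuting case. In the other cases of (A3), $V(t)=\mathbb R^n$.

**Step 2: expansion of the cost.** Let $P(t)=\nabla^2S(t,0)$ and

$$\mathcal Q(z)=\tfrac12\int_0^1z^T\dot Pz\,dt-\tfrac12z(1)^TP(1)z(1).$$

Apply Lemma 3.2 to $\Phi$ with $k=N$ and $t=1$. The remainder is $O(\varepsilon^2\Delta)$. There are three kinds of terms.

The empty word has integrand

$$\mathcal D\Phi=\tfrac12z^T\dot Pz+\mu\cdot w+O(|z|^3+|z||w|).$$

For $s<|W|\le N$, Lemma 4.4(iii) gives $\mathcal DX^W\Phi=O(|z|+|w|)$. These words contribute $O(\rho^{s+1}\Delta^{1/2})=O(\varepsilon\Delta)$.

For $1\le|W|\le s$, put $\psi=X^W\Phi$. If $\xi\in V(t)$, then $\nabla\psi(t',0)\xi=0$ for all $t'\in[t,1)$, by Lemma 4.4(iv) and the monotonicity of $V$. So $\partial_t\nabla\psi(t,0)$ vanishes on $V(t)$ for a.e. $t$. This gives

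$$|\mathcal D\psi|\le C\big(|z|^2+\operatorname{dist}(z,V(t))+|w|\big).$$

By (5.2), these words contribute $O(\rho\Delta)=O(\varepsilon\Delta)$.

Since $z_0(1)=\Phi(1,Z(1))-S(1,z(1))$, we obtain

$$z_0(1)=\mathcal Q(z)+\int_0^1\mu\cdot w\,dt+O(\varepsilon\Delta). \tag{5.3}$$

**Step 3: conclusion.** For $I\in\mathcal I_s$, Lemma 4.4(iv) and (4.4) give

$$\nabla h_I(t,0)\zeta=-\varphi_I(t,0)^TP\zeta .$$

By (4.1), any critical direction that generates $\zeta$ therefore satisfies

$$Q=-\int_0^1\dot\zeta^TP\zeta\,dt=\mathcal Q(\zeta).$$

Thus (c′) yields $\mathcal Q(\zeta)\ge\kappa'\Gamma(\zeta)$ for some $\kappa'>0$. By (5.2),

$$|\mathcal Q(z)-\mathcal Q(\zeta)|\le C\varepsilon^{1/2}\Delta,\qquad\Gamma(\zeta)\ge\tfrac12\Gamma(z)-C\varepsilon\Delta .$$

Substituting in (5.3) and using (A2), we find $\kappa''>0$ such that

$$z_0(1)\ge(\kappa''-C\varepsilon^{1/2})\Delta .$$

For small $\varepsilon$, this is quadratic growth. $\square$

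*Proof of Corollary 2.3.* The assumptions and conditions of Theorem 2.2 depend on $p$ only through $N$. For an integer $k\ge2$, we have $N=k+1$ exactly when $q\in(k-1,k]$. So growth at one point of this interval implies growth at $q=k$. Together with monotonicity in $p$, this gives the list. For $k=2$ we have $s=1$, so (A3) is automatic and (A1) reduces to linear independence. $\square$

*Proof of Corollary 2.4.* Here (A1) and (A3) hold for all $p$, and $H_I=L_I$ for $|I|\ge2$. So (b) is equivalent to $\ell_1\ge q+2$.

The controls $u_I$ with $|I|\ge2$ do not affect $x$. They enter $Q$ only through the linear terms $\int u_I\nabla\bar L_I\,x\,dt$. Hence (c) forces these terms to vanish, which means $\ell_2\ge q/2+1$. Conversely, if they vanish, then (c′) follows from coercivity on $\Theta_1$. Now apply Theorems 2.1 and 2.2. $\square$

## 6. Some examples

In all examples $c=0$ and $(\bar x,\bar u)=(0,0)$. The functional $\Gamma(x)=\int_0^1(|x|^2+2x\cdot\dot x)\,dt$ has the form (1.1). In each case $\lambda=0$ and $Q=\Gamma$ on $\Theta_1$, so the classical second variation is coercive.

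**Example 6.1.** Let $\dot x=u\in\mathbb R^2$, $\mathcal C=\emptyset$, $k\ge2$, and

$$J=\Gamma(x)+\int_0^1x_1^{k+1}u_2\,dt .$$

This is a variant of the system in [1, Section 2]. Here $L_{12}=(k+1)x_1^k$, so $\ell_1=k+2$ and $\ell_2=k+1$. By Corollary 2.4, the zero pair is $p$-locally optimal, with quadratic growth, exactly when $p\ge k/(k-1)$. Thus every threshold in Corollary 2.3 occurs.

**Example 6.2.** Let $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1$, $\mathcal C=\emptyset$, $k\ge1$, and

$$J=\Gamma(x)+\int_0^1x_3x_1^{k+1}u_2\,dt .$$

Now $L_{12}=(k+1)x_3x_1^k$, so $\ell_1=\infty$ and $\ell_2=k+2$. Condition (b) holds for brackets of every length. Nevertheless, the zero pair is $p$-locally optimal only when $p\ge(2k+2)/(2k+1)$. For smaller $p$, only the new condition (c) detects the failure.

The last two examples show that neither (A2) nor (A3) can be omitted.

**Example 6.3.** Take Example 6.1 with $k=2$, whose threshold is $p=2$. Add the constraint $-1-u_2\le0$, which is inactive along the zero pair. We show that the threshold becomes $5/3$, a value not in the list of Corollary 2.3.

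Let $p=5/3$, so $q=5/2$, and let $\varepsilon=\|u\|_p$ be small. Write $\Gamma=\Gamma(x)$. The constraint gives $\frac d{dt}x_2^3\ge-3x_2^2$. Integrating over $[0,t]$ and over $[t,1]$, we get $\|x_2\|_\infty^3\le3\Gamma$. The Hölder estimate in the proof of Lemma 4.3 gives $\|x_1\|_\infty\le C\Gamma^{2/9}$. Hence

$$\int_0^1x_1^2|u_1|\,dt\le\varepsilon\big(\Gamma\|x_1\|_\infty^3\big)^{2/5}\le C\varepsilon\Gamma^{2/3}.$$

Integration by parts now yields

$$\Big|\int_0^1x_1^3u_2\,dt\Big|=3\Big|\int_0^1x_1^2u_1\,(x_2(1)-x_2)\,dt\Big|\le C\varepsilon\Gamma .$$

This proves quadratic growth for $p\ge5/3$.

Now let $q>5/2$. Choose $\beta\in(5/2,q)$ and put $\delta=r^{3/2}$. Move from $0$ to $(0,-\delta)$ at unit speed. Then move along segments to $(-r,-\delta)$, to $(-r,0)$ and to $0$, taking time $r^\beta$ for each, and stay at $0$. This control is admissible and tends to $0$ in $L^p$. For small $r$,

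$$J=\tfrac13\delta^3-r^3\delta+O(r^{2+\beta})=-\tfrac23r^{9/2}+o(r^{9/2})<0 .$$

**Example 6.4.** Let $\dot x_1=u_1$, $\dot x_2=u_2$, $\dot x_3=x_1$, $\dot x_4=x_3x_1u_2$, $\mathcal C=\emptyset$, and

$$J=\Gamma(x)-\int_0^1x_4x_1u_2\,dt .$$

We have $f_{12}=(0,0,0,x_3)$ and $L_{12}=2x_3x_4-x_4$, and all longer brackets vanish. Also $x_4\equiv0$ on $\Theta_s$. Hence (A1), (A2), (a), (b) and (c′) hold for every $p$.

Let $q>6$. Choose $\beta\in(6,q)$ and $\delta\in(0,\beta-6)$. Using $u_1=O(r^{4+\delta})$ and $u_2=0$, steer the state to $(0,0,r^{4+\delta},0)$ at time $1/2$. Then let $(x_1,x_2)$ go counterclockwise around the square $[0,r]^2$ in time $r^\beta$, and switch the control off. During the loop, $x_3=r^{4+\delta}(1+o(1))$. The control tends to $0$ in $L^p$, and for small $r$,

$$J=-\tfrac12r^{8+\delta}(1+o(1))+O(r^{8+2\delta}+r^{2+\beta})<0 .$$

So the zero pair is not $p$-locally optimal for $p<6/5$.

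## 7. Conclusions

For the problem (1.1)–(1.4) with a bounded reference control, local optimality in $W^{1,p}\times L^p$ imposes two families of bracket conditions, with thresholds $q+2$ and $q/2+1$. They are necessary for arbitrary active sets. Under (A1)–(A3), their coercive form characterizes quadratic growth, which can then be lost only as $p$ decreases past one of the values $2,\frac32,\frac43,\dots$

We have not characterized growth when a constraint is inactive or its multiplier vanishes somewhere. Example 6.3 shows that the answer is different in that case.
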